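\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{The Asymptotically Optimal Linear Rate for Common Fixed Points of Linearly Regular Cutters and Firmly Nonexpansive Operators}}
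\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finitely many linearly regular cutters on an infinite-dimensional Hilbert space whose fixed point sets form a $\kappa$-linearly regular family. For fixed moduli $\delta_i$, not all equal to one, and fixed proportions of evaluations, we determine the best worst-case linear rate of a deterministic method as $\kappa\to\infty$, including its leading constant. Each operator enters through one number $\eta_i$. It equals $\delta_i^{-2}-1$ for a general cutter and $\delta_i^{-1}-1$ for a firmly nonexpansive one. For two operators, the optimal factor per evaluation is
\[
1-\frac{2+o(1)}{(\sqrt{\eta_1}+\sqrt{\eta_2})^2\kappa^2}.
\]
The methods which approach this constant do not use $\kappa$. For $\kappa\ge9$ we also give upper and lower bounds which agree up to absolute constants for all moduli and any number of operators. Finally, for two firmly nonexpansive operators of small modulus $\delta$, we show that the relaxed product method with any constant positive parameters, beyond two or not, is slower than optimal by a factor of order at least $1/\delta$.
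\end{abstract}

\section{Introduction}

Let $T_1,\dots,T_m$, $m\ge2$, be cutters on a real Hilbert space $\HH$ and put $C_i:=\Fix T_i$. We consider the problem
\begin{equation}\label{int:P}
\text{find a point in } C:=C_1\cap\dots\cap C_m,
\end{equation}
where $C\neq\emptyset$. The usual assumptions under which it is solved at a linear rate are the linear regularity of the operators and of the sets:
\begin{equation}\label{int:reg}
\|T_ix-x\|\ge\delta_i\,d(x,C_i),\qquad d(x,C)\le\kappa\max_i d(x,C_i),\qquad x\in\HH.
\end{equation}
For two cutters $T$ and $U$, a typical method is
\begin{equation}\label{int:xk}
x^{k+1}:=x^k+\alpha\big(U_\mu T_\lambda x^k-x^k\big),\qquad k=0,1,2,\dots,
\end{equation}
where $T_\lambda:=\Id+\lambda(T-\Id)$. Cegielski, Reich and Zalas \cite[Theorem 4.1]{CRZ25} studied its linear convergence when $\lambda\mu<4$, which allows one of the relaxation parameters to exceed two. They also proposed a further study of such parameters. To judge what can be gained from them, or from any other modification of \eqref{int:xk}, one needs an answer to the following question:

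\begin{center}
\emph{(Q1) What is the best linear rate that any method can guarantee under \eqref{int:reg}?}
\end{center}

Many upper bounds are known; see, for example, \cite{BB96,BNP15,CRZ18,KRZ17}. Put $\delta:=\min_i\delta_i$. The estimate of \cite{CRZ25} halves the error within a number of steps of order $\kappa^4/\delta^4$. The classical Fej\'er argument, applied to the operator with the largest displacement, gives order $\kappa^2/\delta^2$. For the projections onto two subspaces, well-chosen relaxations give order $\kappa$ \cite{FG17}. These results concern particular methods, so they leave (Q1) open.

Many cutters used in practice are firmly nonexpansive, a property which the Fej\'er argument ignores. For a single operator it is known to help. Halpern's iteration is then optimal \cite{Lie21,PR22}, and with restarts it needs only $O(1/\delta)$ steps to halve the error; compare \cite{Dia20,PR22}. However, the modulus which is known to pass to a product or a convex combination is of order $\delta^2/\kappa^2$ \cite{CRZ18,CRZ25}. Restarting Halpern's iteration for such an operator thus leads back to the bound $\kappa^2/\delta^2$. This raises our second question:

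\begin{center}
\emph{(Q2) How much does firm nonexpansivity help in problem \eqref{int:P}?}
\end{center}

We answer both questions for deterministic methods in infinite-dimensional spaces. Put $\eta_i:=\delta_i^{-1}-1$ if $T_i$ is known to be firmly nonexpansive, and $\eta_i:=\delta_i^{-2}-1$ otherwise. Let $\EE$ be the smallest worst-case relative error attainable when $T_i$ may be evaluated $\omega_iN$ times. Our main result, Theorem \ref{thm:main}, says that for fixed $\omega_i>0$ and fixed $\eta_i$, not all zero,
\begin{equation}\label{int:law}
\log\frac1\EE=\frac{(2+o(1))\,N}{\kappa^2\,\max_{i\ne j}\big(\eta_i/\omega_i+\eta_j/\omega_j\big)}
\qquad\text{as }\kappa,N\to\infty .
\end{equation}
In this regime a firmly nonexpansive operator of modulus $\delta$ is worth exactly as much as a cutter of modulus $\sqrt\delta$. The rate is decided by the two operators with the largest ratios $\eta_i/\omega_i$, however many others there are. Moreover, a single fixed modulus below one forces the factor $\kappa^2$ on every method.

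Theorem \ref{thm:uniform} complements \eqref{int:law}. For all $\kappa\ge9$ and all moduli, the number of evaluations of $T_i$ needed per halving of the error is of order $\kappa+\eta_i\kappa^2$, and one method attains this order for all $i$ at once. For firmly nonexpansive operators, the bound $\kappa^2/\delta^2$ is therefore replaced by $\kappa^2/\delta$.

The proof of \eqref{int:law} rests on two constructions. Lemma \ref{lem:epi} couples the multipliers of an ordered list of convex constraints by a skew-symmetric matrix. The result is a firmly nonexpansive operator which can be made to disclose only one constraint per evaluation. Lemma \ref{lem:step} shows that $n$ evaluations of an operator imitate a projected gradient step with an error coefficient close to $\eta/n$. The two constructions lead to the same constant.

Several other ingredients are borrowed. Resisting oracles, and the chain of subspace constraints in Proposition \ref{prop:chain}, go back to \cite{NY83,Nes04}. For general cutters, our lower bound is a version of the classical one for nonsmooth minimization, with the rate of Polyak's method \cite{Pol69}. Lemma \ref{lem:halpern} is the known potential estimate for Halpern's iteration \cite{Dia20,Lie21}. Lemma \ref{lem:boost} is a damped form of Haugazeau's method, for which Pang \cite{Pan15} proved an $O(1/n)$ rate under linear regularity, as well as a lower bound in a half-space model. We also use hybrid steepest descent steps \cite{YO04}, dual averaging \cite{Nes09}, and Nesterov's scheme for a maximum of functions \cite{Nes04} with inexact information, as in \cite{DGN14}. Counting the calls to different oracles separately follows Lan \cite{Lan16}.

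Section \ref{sec:pre} contains definitions and auxiliary facts. In Section \ref{sec:main} we prove the lower bounds, construct the methods and deduce the two theorems. In Section \ref{sec:app} we specialize to two operators and return to method \eqref{int:xk}.

\section{Preliminaries}\label{sec:pre}

We write $P_F$ for the metric projection onto a nonempty, closed and convex set $F\subseteq\HH$, and $d(x,F):=\|x-P_Fx\|$. Logarithms are natural.

\subsection{Cutters and Firmly Nonexpansive Operators}

An operator $T\colon\HH\to\HH$ with $\Fix T\ne\emptyset$ is a \emph{cutter} if, for all $x\in\HH$ and $z\in\Fix T$,
\begin{equation}\label{eq:cutter}
\ip{x-Tx}{Tx-z}\ge0,\quad\text{equivalently,}\quad \|Tx-z\|^2\le\|x-z\|^2-\|Tx-x\|^2 .
\end{equation}
An operator $T$ is \emph{firmly nonexpansive} (FNE) if $\ip{Tx-Ty}{x-y}\ge\|Tx-Ty\|^2$ for all $x,y$. We use the following standard facts \cite{BC17,Ceg12}.
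\begin{itemize}
\item The fixed point set of a cutter is closed and convex. An FNE operator with a fixed point is a cutter.
\item $T$ is FNE if and only if $\Id-T$ is FNE, and if and only if $2T-\Id$ is nonexpansive.
\item If $V$ is quasi-nonexpansive, then $(\Id+V)/2$ is a cutter.
\item Let $f$ be convex and continuous, let $\{f\le0\}\neq\emptyset$, and let $g(x)\in\partial f(x)$. The subgradient projection, which fixes the points of $\{f\le0\}$ and sends any other $x$ to $x-f(x)g(x)/\|g(x)\|^2$, is a cutter.
\end{itemize}

\subsection{Regular Operators and Regular Sets}

The first inequality in \eqref{int:reg} says that $T_i$ is \emph{$\delta_i$-linearly regular}, or has \emph{modulus} $\delta_i$. A cutter of modulus one is a metric projection. The second inequality says that $\{C_i\}$ is \emph{$\kappa$-linearly regular}. Both are required on the whole space. The family $\{C_i\}$ is \emph{boundedly regular} if $\max_id(x^k,C_i)\to0$ implies $d(x^k,C)\to0$ for bounded sequences. For $\kappa>\sqrt2$ we put
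\begin{equation}\label{eq:Theta}
\Theta:=2\arcsin\frac1\kappa<\frac\pi2,\qquad \theta:=\tan\Theta=\frac{2\sqrt{\kappa^2-1}}{\kappa^2-2}.
\end{equation}

\begin{lemma}\label{lem:angle}
Let $A$ and $B$ be closed convex sets containing $z$. Assume that the angle between $a-z$ and $b-z$ is at least $\Theta$ for all $a\in A\setminus\{z\}$ and $b\in B\setminus\{z\}$. Then $A\cap B=\{z\}$ and $\{A,B\}$ is $\kappa$-linearly regular.
\end{lemma}

\begin{proof}
Let $x\ne z$. By the triangle inequality for angles, $x-z$ makes an angle of at least $\Theta/2$ with every nonzero vector of $A-z$, or with every nonzero vector of $B-z$. The distance from $x$ to the corresponding set is at least $\|x-z\|\sin(\Theta/2)=\|x-z\|/\kappa$.
\end{proof}

\subsection{Methods and Their Errors}

Fix $m\ge2$, numbers $\delta_1,\dots,\delta_m\in(0,1]$ and a set $J\subseteq\{1,\dots,m\}$.

\begin{definition}\rm
A family $(T_1,\dots,T_m)$ is \emph{admissible} if each $T_i$ is a $\delta_i$-linearly regular cutter, $T_i$ is FNE for $i\in J$, and $C\neq\emptyset$. It is \emph{$\kappa$-admissible} if, in addition, $\{C_i\}$ is $\kappa$-linearly regular. The \emph{defect} of $T_i$ is
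\[
\eta_i:=\begin{cases}\delta_i^{-1}-1,& i\in J,\\ \delta_i^{-2}-1,& i\notin J.\end{cases}
\]
\end{definition}

\begin{definition}\rm
A \emph{method} is a deterministic rule which knows the $\delta_i$, $J$, $\kappa$ and a starting point $x^0$. At each step it selects an index $i$ and a point $x$, as arbitrary functions of the previous answers, and receives $T_ix$. After a bounded number of steps it returns a point $\hat x$. We put
\begin{equation}\label{eq:E}
\EE_\kappa(N_1,\dots,N_m):=\inf\,\sup\,\frac{d(\hat x,C)}{d(x^0,C)}.
\end{equation}
The infimum is over all methods which evaluate each $T_i$ at most $N_i$ times, where $N_i\ge0$ need not be an integer. The supremum is over all $\kappa$-admissible families and all $x^0\notin C$.
\end{definition}

\begin{remark}[Relaxed Operators]\rm
For known $\lambda>0$, evaluating $T_\lambda$ is equivalent to evaluating $T$, and $T_\lambda$ has modulus $\lambda\delta$ if and only if $T$ has modulus $\delta$. Hence the case $i\notin J$ covers quasi-nonexpansive and demicontractive operators. The case $i\in J$ covers nonexpansive, averaged and conically averaged operators.
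\end{remark}

\subsection{Halpern and Haugazeau Iterations}

\begin{lemma}\label{lem:halpern}
Let $S$ be FNE, possibly without fixed points. Put $x_1:=v$ and
\[
g_k:=x_k-Sx_k,\qquad x_{k+1}:=\frac{v+k(x_k-2g_k)}{k+1},\qquad k\ge1.
\]
Then $\ip{g_n}{v-Sx_n}\ge n\|g_n\|^2$ for all $n\ge1$.
\end{lemma}

\begin{proof}
We have to show that $\epsilon_k:=\ip{g_k}{v-x_k}-(k-1)\|g_k\|^2\ge0$. Clearly $\epsilon_1=0$. Note that
\[
x_{k+1}-x_k=\frac{v-x_{k+1}}k-2g_k=\frac{v-x_k-2kg_k}{k+1}.
\]
Pair the first expression with $g_{k+1}$ and the second with $g_k$. Since $\Id-S$ is FNE, we get
\[
0\le\ip{g_{k+1}-g_k}{x_{k+1}-x_k}-\|g_{k+1}-g_k\|^2=\frac{\epsilon_{k+1}}k-\frac{\epsilon_k}{k+1},
\]
and the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:boost}
Let $T$ be a $\delta$-linearly regular cutter, where $\delta\in(0,1]$, and put $F:=\Fix T$. For $n\ge1$ let $b:=4(1-\delta)/(\delta^2n)$. There is a cutter $Q$ with $\Fix Q=F$, each value of which is computed from at most $n$ values of $T$, such that
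\[
\|Qx-x\|\ge(1-b)\,d(x,F),\qquad \|Qx-P_Fx\|^2\le2b\,d(x,F)^2,\qquad x\in\HH.
\]
\end{lemma}

\begin{proof}
The second inequality follows from the first and \eqref{eq:cutter}. If $\delta=1$, take $Q=T$. Otherwise put
\[
b_1:=1-\delta,\qquad b_{k+1}:=b_k-\frac{\delta^2b_k^2}{4(1-\delta)},\qquad \tau_k:=\frac{\delta b_k}{2(1-\delta)}\in(0,\tfrac12].
\]
Since $1/b_{k+1}\ge1/b_k+\delta^2/(4(1-\delta))$, we have $b_n\le b$. Write $H(y,q):=\{z:\ip{z-q}{y-q}\le0\}$. Given $x$, define $q_1:=Tx$ and
\[
y_k:=q_k+\tau_k(x-q_k),\qquad q_{k+1}:=P_{H(x,q_k)\cap H(y_k,Ty_k)}\,x,
\]
and put $Qx:=q_n$. By induction, $F\subseteq H(x,q_k)$. With $D:=d(x,F)$ and $r_k:=\|q_k-x\|$, this gives $\delta D\le r_1\le r_2\le\dots\le D$. Hence $\Fix Q=F$ and $Q$ is a cutter.

We show that $r_k\ge(1-b_k)D$, which is true for $k=1$. Translate so that $x=0$, and write $\tau:=\tau_k$ and $\ell:=\|Ty_k-y_k\|$. Then $\ell\ge\delta(D-(1-\tau)r_k)$. As $q_{k+1}$ lies in both half-spaces,
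\[
\ell^2\le\|q_{k+1}-(1-\tau)q_k\|^2\le r_{k+1}^2-(1-\tau^2)r_k^2 .
\]
The Cauchy--Schwarz inequality now yields $r_{k+1}\ge(1-\tau^2)r_k+\tau\ell$. Therefore
\[
D-r_{k+1}\le(1-\tau\delta)(D-r_k)+\tau^2(1-\delta)r_k\le\big((1-\tau\delta)b_k+\tau^2(1-\delta)\big)D=b_{k+1}D,
\]
which completes the induction.
\end{proof}

\section{Main Result}\label{sec:main}

\subsection{Lower Bounds}

In this subsection $\HH$ is infinite-dimensional. We first attach an FNE operator to an ordered list of convex functions.

\begin{lemma}\label{lem:epi}
Let $h_1,\dots,h_n$ be convex Lipschitz functions on a Hilbert space $\GG$, put $h:=\max_jh_j$, and let $\eta\ge0$. For each $(x,t)\in\GG\times\R$ there are $(p,s)\in\GG\times\R$ and $\varphi\in\R_+^n$ such that
\begin{gather}
x-p\in\sum_j\varphi_j\,\partial h_j(p),\qquad s=t+\sum_j\varphi_j,\label{eq:sys1}\\
h_j(p)-s\le\eta\Big(\sum_{k<j}\varphi_k-\sum_{k>j}\varphi_k\Big)\quad\text{for all $j$, with equality if }\varphi_j>0.\label{eq:sys2}
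\end{gather}
The pair $(p,s)$ is unique. The operator $T(x,t):=(p,s)$ is FNE, has modulus $(1+\eta)^{-1}$, and satisfies $\Fix T=\epi h$.
\end{lemma}

\begin{proof}
Write the right-hand side of \eqref{eq:sys2} as $(\Omega\varphi)_j$. The matrix $\Omega$ is skew-symmetric. Let $|\cdot|$ denote the $\ell^1$ norm on $\R^n$.

For $\varphi\in\R^n_+$, let $p(\varphi)$ minimize $\sum_j\varphi_jh_j(p)+\frac12\|p-x\|^2$. This is equivalent to the inclusion in \eqref{eq:sys1}. For $p=p(\varphi)$ and $p'=p(\varphi')$, strong convexity gives $\|p-p'\|^2\le\sum_j(\varphi_j-\varphi_j')(h_j(p')-h_j(p))$. Thus $p(\cdot)$ is Lipschitz, and the map $\Psi$ defined by
\[
\Psi(\varphi)_j:=(\Omega\varphi)_j+t+|\varphi|-h_j(p(\varphi))
\]
is continuous. Since $\sum_j\varphi_jh_j(p(\varphi))\le|\varphi|h(x)$, we have $\ip{\Psi(\varphi)}{\varphi}\ge|\varphi|\,(|\varphi|+t-h(x))$.

Take $R>\max\{0,h(x)-t\}$ and $\Delta:=\{\varphi\in\R^n_+:|\varphi|\le R\}$. Brouwer's theorem, applied to $P_\Delta(\Id-\Psi)$, gives $\varphi\in\Delta$ with $\ip{\Psi(\varphi)}{\varphi'-\varphi}\ge0$ for all $\varphi'\in\Delta$. The choice $\varphi'=0$ shows that $\ip{\Psi(\varphi)}{\varphi}\le0$, so $|\varphi|<R$. Hence $\Psi(\varphi)\ge0$ and $\ip{\Psi(\varphi)}{\varphi}=0$. This is \eqref{eq:sys2}.

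Now let $(Y,\varphi)$ and $(Y',\varphi')$ be solutions for the data $X$ and $X'$ in $\GG\times\R$. Put $f_j(p,s):=h_j(p)-s$. By \eqref{eq:sys1}, $X-Y\in\sum_j\varphi_j\partial f_j(Y)$. Using \eqref{eq:sys2}, we obtain
\[
\ip{X-Y}{Y-Y'}\ge\sum_j\varphi_j\big(f_j(Y)-f_j(Y')\big)\ge-\ip{\varphi}{\Omega\varphi'} .
\]
Add the inequality with the two solutions exchanged. The right-hand sides cancel, and so $\ip{X-X'}{Y-Y'}\ge\|Y-Y'\|^2$. Hence $T$ is well defined and FNE.

If $X\in\epi h$, then $(X,0)$ is a solution, so $TX=X$. For any $X$, inequality \eqref{eq:sys2} gives $(p,s+\eta|\varphi|)\in\epi h$, and \eqref{eq:sys1} gives $|\varphi|\le\|TX-X\|$. Therefore $d(X,\epi h)\le(1+\eta)\|TX-X\|$, which proves the remaining assertions.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\kappa>\sqrt2$, let $\theta$ be given by \eqref{eq:Theta}, and let $\gamma_1,\gamma_2\in[0,1)$ satisfy
$\gamma_1\sqrt{\eta_1}+\gamma_2\sqrt{\eta_2}\ge\theta$. For every method started at $0$, there is a $\kappa$-admissible family with $d(0,C)=1$ on which the output $\hat X$ satisfies
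\[
d(\hat X,C)^2\ge(1-\gamma_1^2)^{n_1}(1-\gamma_2^2)^{n_2}.
\]
Here $n_i$ is the number of evaluations of $T_i$ made on this family. The same holds for any two distinct indices in place of $1$ and $2$.
\end{proposition}

\begin{proof}
Put $T_i:=\Id$ for $i\ge3$ and disregard the evaluations of these operators. Identify $\HH$ with $\GG\times\R$, and put $L_i:=\sqrt{\eta_i}$ and $\vartheta_i:=\gamma_iL_i$.

\emph{Step 1: operators attached to lists.} Fix $i\in\{1,2\}$ and consider a finite list of convex $L_i$-Lipschitz functions on $\GG$ with maximum $h$. If $i\in J$, we attach to it the operator of Lemma \ref{lem:epi} with $\eta=\eta_i$. If $i\notin J$, we attach to it the subgradient projection of $(x,t)\mapsto h(x)-t$. For this we use the subgradient $(g,-1)$, where $g$ is the subgradient of least norm of the first function in the list which attains the maximum at $x$. This operator moves $(x,t)$ by at least $(h(x)-t)_+/\sqrt{1+L_i^2}\ge\delta_i\,d((x,t),\epi h)$.

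In both cases we get an operator of the required type and modulus, with fixed point set $\epi h$. For $i=2$ we conjugate it by the reflection $(x,t)\mapsto(x,-t)$.

\emph{Step 2: the answers.} Start with two empty lists, $z_1:=0$ and $r_1:=1$. Suppose that the $n$th request is for $T_i(x_n,t_n)$. Put $E_n:=\operatorname{span}\{x_1,\dots,x_n,e_1,\dots,e_{n-1}\}$ and choose a unit vector $e_n\perp E_n$. Append to the $i$th list the convex $L_i$-Lipschitz function
\[
h_n(x):=L_i\Big(\gamma_i^2\|P_{E_n}x-z_n\|^2+\big(\ip{x}{e_n}-\gamma_ir_n\big)^2\Big)^{1/2}.
\]
Answer the request with the operator attached to the current $i$th list. Then put
\[
z_{n+1}:=z_n+\gamma_ir_ne_n,\qquad r_{n+1}:=r_n\sqrt{1-\gamma_i^2}.
\]

Suppose that the method returns $\hat X=(\hat x,\hat t)$ after $\nu=n_1+n_2$ requests. Choose a unit vector $e$ orthogonal to $\hat x$ and to all $x_n$ and $e_n$, and put $z:=z_{\nu+1}+r_{\nu+1}e$. For $i=1,2$, append $\vartheta_i\|\cdot-z\|$ to the $i$th list, and let $T_i$ be the operator attached to the completed list.

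For every $n\le\nu$ we have $z_n\in E_n$, $z-z_n\perp E_n$ and $\|z-z_n\|=r_n$. So, if $h_n$ belongs to the $i$th list, then
\begin{equation}\label{eq:agree}
h_n(z)=0\qquad\text{and}\qquad h_n(x)=\vartheta_i\|x-z\|\quad\text{for }x\in E_n .
\end{equation}
In particular, each function which follows $h_n$ in that list coincides with $\vartheta_i\|\cdot-z\|$ on $E_n+\R e_n$.

\emph{Step 3: the $n$th answer equals $T_i(x_n,t_n)$.} The reflection plays no role here, so we omit it. If $i\notin J$, then by \eqref{eq:agree} all later functions take the value $h_n(x_n)$ at $x_n$. They change neither the maximum nor the first function attaining it, and the claim follows.

Let $i\in J$, and let $(p,s,\varphi)$ solve \eqref{eq:sys1}--\eqref{eq:sys2} for the list which ends with $h_n$. Denote the multiplier of $h_n$ by $\varphi_n$ and the sum of all multipliers by $|\varphi|$. The subgradients of $h_k$ lie in $E_k+\R e_k$, which is contained in $E_n$ for $k<n$. Hence
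\[
p=p'+\xi e_n,\quad\text{where } p'\in E_n \text{ and } \xi=-\varphi_n\ip{g}{e_n}\text{ for some }g\in\partial h_n(p).
\]
In particular, $|\xi|\le L_i\varphi_n$. Put $\zeta:=\gamma_ir_n=\ip{z}{e_n}$. Since $h_n(p'+\zeta e_n)\le h_n(p)$, the subgradient inequality gives $\ip g{e_n}(\zeta-\xi)\le0$. Thus $\xi(\zeta-\xi)\ge0$, that is, $0\le\xi\le\zeta$. It follows that $\|p-z\|\le\|p'-z\|$. Using \eqref{eq:agree}, and then \eqref{eq:sys2} for $h_n$, we obtain
\[
\vartheta_i\|p-z\|\le h_n(p')\le h_n(p)+L_i^2\varphi_n\le s+\eta_i(|\varphi|-\varphi_n)+\eta_i\varphi_n=s+\eta_i|\varphi| .
\]
This is exactly inequality \eqref{eq:sys2} for each later function, when all the later multipliers are zero. So $(p,s)$, with $\varphi$ extended by zeros, solves the system for the completed list. The claim follows from the uniqueness in Lemma \ref{lem:epi}.

\emph{Step 4: regularity and error.} By \eqref{eq:agree}, the point $Z:=(z,0)$ lies in $C_1\cap C_2$. Moreover,
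\[
C_1\subseteq\{(x,t):t\ge\vartheta_1\|x-z\|\},\qquad C_2\subseteq\{(x,t):t\le-\vartheta_2\|x-z\|\}.
\]
The angle between nonzero vectors of $C_1-Z$ and $C_2-Z$ is therefore at least
\[
\arctan\vartheta_1+\arctan\vartheta_2\ge\arctan(\vartheta_1+\vartheta_2)\ge\Theta .
\]
By Lemma \ref{lem:angle}, the family is $\kappa$-admissible and $C=\{Z\}$. Finally, $\|Z\|=1$ and $\|\hat X-Z\|\ge|\ip{\hat x-z}{e}|=r_{\nu+1}$, which is the asserted bound.
\end{proof}

The next bound is of a classical type. It is needed only for Theorem \ref{thm:uniform}.

\begin{proposition}\label{prop:chain}
Let $\kappa>5$ and $q:=1-4/(\kappa-1)$. Then $\EE_\kappa(N_1,\dots,N_m)\ge q^{N_i}$ for each $i$.
\end{proposition}

\begin{proof}
Assume that $i=1$, and identify $\HH$ with $\GG\times\GG$. For an orthonormal sequence $e_1,e_2,\dots$ in $\GG$, the vectors
\[
b_1:=\frac{(e_1,e_1)}{\sqrt2},\qquad b_j:=\frac{(e_j-qe_{j-1},\,e_j+qe_{j-1})}{\sqrt{2(1+q^2)}},\quad j\ge2,
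\]
are orthonormal. Put $z:=\sqrt{1-q^2}\sum_jq^{j-1}e_j$ and $Z:=(z,0)$, so that $Z\perp b_j$ for $j\ge2$. Let $T_1$ and $T_2$ be the projections onto $C_1:=Z+\{b_1,b_2,\dots\}^\perp$ and $C_2:=\GG\times\{0\}$, and let the other operators be $\Id$.

For $X=(x,0)$, put $w_j:=\ip{x-z}{e_j}$ and $w_0:=0$. Then $X\in C$ if and only if all $w_j$ vanish, so $d(X,C)^2=\sum_jw_j^2$. Also,
\[
d(X,C_1)^2\ge\frac14\sum_{j\ge1}(w_j-qw_{j-1})^2\ge\frac{(1-q)^2}4\,d(X,C)^2 .
\]
For a general $X$ we apply this to $P_{C_2}X$ and get
\[
d(X,C)\le d(X,C_2)+\frac2{1-q}\big(d(X,C_1)+d(X,C_2)\big)\le\kappa\max_jd(X,C_j).
\]

At the $n$th request for $T_1$, choose $e_n$ orthogonal to $e_1,\dots,e_{n-1}$ and to both components of every point requested so far. After the last such request, say the $\nu$th, choose the remaining $e_j$ in the same way, and also orthogonal to both components of the output $\hat X$. The point $X$ of the $n$th request is then orthogonal to $b_j$ for $j>n$. Thus the answer $T_1X=X-\sum_{j\le n}\ip{X-Z}{b_j}b_j$ depends only on $e_1,\dots,e_n$, and the construction is consistent. Finally, $d(0,C)=1$ and $d(\hat X,C)^2\ge\sum_{j>\nu}\ip z{e_j}^2=q^{2\nu}$.
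\end{proof}

\subsection{An Asymptotically Optimal Method}

In this subsection the dimension of $\HH$ is arbitrary. A projected gradient step $v^+=q=P_F(v-w)$ satisfies $\|v^+-z\|^2\le\|v-z\|^2-2\ip w{q-z}-\|q-v\|^2$ for $z\in F$. The following lemma imitates this inequality when only a linearly regular operator is available.

\begin{lemma}\label{lem:step}
Let $T$ be a $\delta$-linearly regular cutter, where $\delta\in(0,1]$, and put $F:=\Fix T$. Assume that either
\begin{enumerate}
\item[$\mathrm{(a)}$] $\eta=\delta^{-2}-1$, or
\item[$\mathrm{(b)}$] $T$ is FNE and $\eta=\delta^{-1}-1$.
\end{enumerate}
Let $\eps>0$. For every $n\ge n_0(\delta,\eps)$ there are a constant $c=c(\delta,\eps,n)>0$ and a procedure with the following property. Given $v,w\in\HH$, it evaluates $T$ at most $n$ times and returns $v^+,q\in\HH$ such that, for all $z\in F$,
\begin{equation}\label{eq:step}
\begin{aligned}
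\|v^+-z\|^2\le{}&\|v-z\|^2-2\ip w{q-z}+\frac{\eta+\eps}n\|w\|^2\\
&-\frac n\eps\,d(q,F)^2-c\big(\|q-v\|^2+\|q-v^+\|^2\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to obtain \eqref{eq:step} with $\eta+3\eps$ in place of $\eta+\eps$, using $n+\ell$ evaluations, where $\ell$ does not depend on $n$. Indeed, for large $n$ we can then apply that statement with $\eps/4$ and $n-\ell$.

\emph{Step 1.} Put $v_0:=Tv$. With $n$ further evaluations we construct $v^+$ and $y$ such that, for $p:=P_Fy$, $D:=\|y-p\|$ and all $z\in F$,
\begin{equation}\label{eq:raw}
\|v^+-z\|^2\le\|v_0-z\|^2-2\ip w{p-z}+\frac{\eta+\eps}n\|w\|^2-\beta nD^2 .
\end{equation}
Here $\beta>0$ depends only on $\delta$ and $\eps$.

In case (a), put $\psi:=w/n$, and let $y_j:=v_j-\psi$ and $v_{j+1}:=Ty_j$ for $0\le j<n$. By \eqref{eq:cutter},
\[
\|v_{j+1}-z\|^2\le\|v_j-z\|^2-2\ip\psi{y_j-z}-\|\psi\|^2-\frac{d(y_j,F)^2}{1+\eta}.
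\]
Let $v^+:=v_n$, and let $y$ be the mean of the $y_j$. Summing and using the convexity of $d(\cdot,F)^2$, we get
\[
\|v^+-z\|^2\le\|v_0-z\|^2-2\ip w{y-z}-\frac{\|w\|^2}n-\frac{nD^2}{1+\eta}.
\]
Since $2\ip w{p-y}\le\frac{1+\eta+\eps}n\|w\|^2+\frac{nD^2}{1+\eta+\eps}$, inequality \eqref{eq:raw} holds with $\beta=\frac1{1+\eta}-\frac1{1+\eta+\eps}$.

In case (b), put $a:=(2+\eta)^2/\eps+\eps/4$ and $\nu:=n-a$. Let $n$ be so large that $\nu\ge n/2$ and $(\eta+\eps/2)/\nu\le(\eta+\eps)/n$. Put $\psi:=w/(2\nu)$, and apply Lemma \ref{lem:halpern} to the FNE operator $Sx:=T(x-\psi)$, starting from $v_0$. Define
\[
g:=g_n,\qquad y:=x_n-\psi,\qquad v^+:=v_0-2\nu g .
\]
Then $Sx_n=Ty$ and $y-Ty=g-\psi$. By Lemma \ref{lem:halpern} and \eqref{eq:cutter},
\[
\ip g{v_0-z}=\ip g{v_0-Ty}+\ip g{Ty-z}\ge n\|g\|^2+\ip\psi{Ty-z}.
\]
Expanding $\|v^+-z\|^2$, we obtain
\begin{equation}\label{eq:fne}
\|v^+-z\|^2\le\|v_0-z\|^2-2\ip w{p-z}+4\nu\big(\ip\psi{p-Ty}-a\|g\|^2\big).
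\end{equation}
Linear regularity gives $D\le(1+\eta)(\|\psi\|+\|g\|)$. Consequently,
\begin{align*}
\ip\psi{p-Ty}-a\|g\|^2&\le\|\psi\|D+\ip\psi{g-\psi}-a\|g\|^2\\
&\le\eta\|\psi\|^2+(2+\eta)\|\psi\|\|g\|-a\|g\|^2\\
&\le\Big(\eta+\frac\eps2\Big)\|\psi\|^2-\frac\eps4\big(\|\psi\|^2+\|g\|^2\big)
\le\Big(\eta+\frac\eps2\Big)\|\psi\|^2-\frac{\eps\delta^2}8D^2 .
\end{align*}
As $4\nu\|\psi\|^2=\|w\|^2/\nu$, inequality \eqref{eq:fne} implies \eqref{eq:raw} with $\beta=\eps\delta^2/4$.

\emph{Step 2.} By Lemma \ref{lem:boost}, a number of evaluations independent of $n$ produces $q:=Qy$ with $\|q-p\|^2\le\eps\beta D^2/2$. Then
\[
2\ip w{q-p}+\frac n\eps\,d(q,F)^2\le\frac\eps n\|w\|^2+\frac{2n}\eps\|q-p\|^2\le\frac\eps n\|w\|^2+\beta nD^2 .
\]
We combine this with \eqref{eq:raw} and with $\|v_0-z\|^2\le\|v-z\|^2-\delta^2d(v,F)^2$, and arrive at
\[
\|v^+-z\|^2\le\|v-z\|^2-2\ip w{q-z}+\frac{\eta+2\eps}n\|w\|^2-\frac n\eps\,d(q,F)^2-\delta^2d(v,F)^2 .
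\]

\emph{Step 3.} The points $q$ and $v^+$ arise from $v$ by a fixed finite sequence of operations. Each operation is an affine combination with fixed coefficients, the addition of a fixed multiple of $w$, or an application of $T$ or $Q$. Neither $T$ nor $Q$ increases the distance to $P_Fv$. Hence there is $M_0=M_0(\delta,\eps,n)>0$ such that
\[
\|q-v\|^2+\|q-v^+\|^2\le M_0\big(d(v,F)^2+\|w\|^2\big).
\]
The required inequality follows with $c:=\min\{\delta^2,\eps/n\}/M_0$.
\end{proof}

We now run these procedures one after another, with vectors $w$ whose sum is zero. For $\omega_1,\dots,\omega_m>0$, put
\begin{equation}\label{eq:Gamma}
\Gamma:=\max_{i\ne j}\Big(\frac{\eta_i}{\omega_i}+\frac{\eta_j}{\omega_j}\Big).
\end{equation}

\begin{theorem}[Convergence]\label{thm:conv}
Let $\omega_1,\dots,\omega_m>0$ and $\eps>0$. There are an integer $n\geq 1$, a constant $M$ and a procedure $x\mapsto Wx$ which evaluates each $T_i$ at most $\omega_in$ times. They depend only on $\eps$, $J$, the $\delta_i$ and the $\omega_i$. For every admissible family and every $x^0\in\HH$, the sequence $x^{k+1}:=Wx^k$ is Fej\'er monotone with respect to $C$ and has the following properties:
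\begin{enumerate}
\item[$\mathrm{(i)}$] It converges weakly to some $x^*\in C$.
\item[$\mathrm{(ii)}$] If $\{C_i\}$ is boundedly regular, then it converges in norm.
\item[$\mathrm{(iii)}$] If $\{C_i\}$ is $\kappa$-linearly regular, then $\|x^k-x^*\|\le2d(x^k,C)$ and
\begin{equation}\label{eq:rate}
d(x^{k+1},C)^2\le\Big(1-\frac{4n}{(\Gamma+\eps)(\kappa+M)^2}\Big)\,d(x^k,C)^2,\qquad k=0,1,2,\dots.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} Choose $\eps_0>0$ small and then an integer $n'$ large, and put $n_i:=\lfloor\omega_in'\rfloor$. We do this so that Lemma \ref{lem:step} applies to each $T_i$ with $\eta_i$, $\eps_0$ and $n_i$, and so that
\begin{equation}\label{eq:choice}
\frac{\eta_i+3\eps_0}{n_i}+\frac{\eta_j+3\eps_0}{n_j}\le\frac{\Gamma+\eps}{n'}\qquad\text{for }i\ne j.
\end{equation}
Let $c$ be the smallest of the $m$ constants given by the lemma. Put
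\[
\sigma_i:=\frac{\eta_i+\eps_0}{n_i},\qquad k_0:=\frac{4m}c\sum_i\frac1{\sigma_i}.
\]
Fix an integer $K\ge k_0\max_i(\eta_i+\eps_0)/\eps_0$ and put $n:=Kn'$.

Equip $\HH^m$ with the inner product $\ip{\mathbf a}{\mathbf b}_\sigma:=\sum_i\ip{a_i}{b_i}/\sigma_i$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the diagonal. It subtracts from each component the mean of all components with weights proportional to $1/\sigma_i$.

\emph{Step 2: definition of $W$.} Start with $v:=x$ and make $K$ sweeps, numbered $k=0,\dots,K-1$. At the beginning of sweep $k$, put
\[
\mathbf s^k:=\Pi\sum_{j<k}\mathbf q^j,\qquad t_k:=k+1+k_0,\qquad w_i^k:=\frac{s_i^k}{\sigma_it_k}.
\]
Then, for $i=1,\dots,m$ in turn, apply the procedure of Lemma \ref{lem:step} for $T_i$ to $(v,w_i^k)$. Call its outputs $v^+$ and $q_i^k$, and replace $v$ by $v^+$. This defines $\mathbf q^k:=(q_1^k,\dots,q_m^k)$. Let $Wx$ be the final value of $v$.

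\emph{Step 3: a Fej\'er inequality.} Let $z\in C$. Since $\sum_iw_i^k=0$ and $\mathbf s^{k+1}=\mathbf s^k+\Pi\mathbf q^k$, we have
\begin{align}
\sum_i\big(2\ip{w_i^k}{q_i^k-z}-\sigma_i\|w_i^k\|^2\big)
&=\frac2{t_k}\ip{\mathbf s^k}{\Pi\mathbf q^k}_\sigma-\frac{\|\mathbf s^k\|_\sigma^2}{t_k^2}\notag\\
&\ge\frac{\|\mathbf s^{k+1}\|_\sigma^2}{t_k}-\frac{\|\mathbf s^k\|_\sigma^2}{t_k-1}-\frac{\|\Pi\mathbf q^k\|_\sigma^2}{k_0}.\label{eq:dual}
\end{align}
Each call of the procedure contributes the two segments $[v,q_i^k]$ and $[q_i^k,v^+]$ to a polygonal path from $x$ to $Wx$. Let $\Delta_k$ be the sum of the squared lengths of the $2m$ segments of sweep $k$. Every $q_i^k$ is within distance $\sqrt{2m\Delta_k}$ of the initial point of this sweep. Hence
\[
\|\Pi\mathbf q^k\|_\sigma^2\le2m\Delta_k\sum_i\frac1{\sigma_i}=\frac{ck_0}2\,\Delta_k .
\]
Let $\bar q_i:=\frac1K\sum_kq_i^k$, and let $y$ be the weighted mean of $\bar q_1,\dots,\bar q_m$, so that $s_i^K=K(\bar q_i-y)$. Add the $mK$ instances of \eqref{eq:step}, and use \eqref{eq:dual}, $\mathbf s^0=0$ and the convexity of $d(\cdot,C_i)^2$. The result is
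\begin{equation}\label{eq:fejer}
\|Wx-z\|^2\le\|x-z\|^2-S,\qquad S:=\sum_iS_i+\frac c2\sum_k\Delta_k,
\end{equation}
where
\[
S_i:=\frac{K^2}{(K+k_0)\sigma_i}\|\bar q_i-y\|^2+\frac{Kn_i}{\eps_0}\,d(\bar q_i,C_i)^2 .
\]
Note that $S$ does not depend on $z$.

\emph{Step 4: distances in terms of $S$.} The Cauchy--Schwarz inequality and the choice of $K$ give
\[
d(y,C_i)^2\le\big(\|\bar q_i-y\|+d(\bar q_i,C_i)\big)^2\le\Big(\frac{(K+k_0)\sigma_i}{K^2}+\frac{\eps_0}{Kn_i}\Big)S_i\le\frac{\eta_i+3\eps_0}{Kn_i}\,S_i .
\]
Put $\rho:=\frac12\sqrt{(\Gamma+\eps)S/n}$. By \eqref{eq:choice} and the Cauchy--Schwarz inequality again,
\[
d(y,C_i)+d(y,C_j)\le2\rho\qquad\text{for }i\ne j.
\]
If $d(y,C_i)>\rho$ for some $i$, move $y$ towards $P_{C_i}y$ by the distance $d(y,C_i)-\rho$. Otherwise leave $y$ in place. The resulting point $y'$ satisfies $\|y'-y\|\le\rho$ and $d(y',C_j)\le\rho$ for all $j$.

The point $y$ is a convex combination of vertices of the path, and the path has $2mK$ segments. So $\|x-y\|\le(2mK\sum_k\Delta_k)^{1/2}\le2\sqrt{mKS/c}$. With $M:=1+4\sqrt{mKn/(c(\Gamma+\eps))}$, we conclude that
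\begin{equation}\label{eq:near}
\|x-y'\|\le M\rho,\qquad\max_jd(y',C_j)\le\rho .
\end{equation}

\emph{Step 5: convergence.} By \eqref{eq:fejer}, the sequence $\{x^k\}$ is Fej\'er monotone and the corresponding values of $S$ tend to zero. Then \eqref{eq:near} gives $\max_jd(x^k,C_j)\to0$, so all weak cluster points lie in $C$. A Fej\'er monotone sequence with this property converges weakly to some $x^*\in C$. If also $d(x^k,C)\to0$, then it converges in norm and $\|x^k-x^*\|\le2d(x^k,C)$; see \cite[Theorem 2.16]{BB96}. This proves (i) and (ii).

In case (iii), \eqref{eq:near} gives $d(x,C)\le(\kappa+M)\rho$. Since $S=4n\rho^2/(\Gamma+\eps)$, inequality \eqref{eq:fejer} with $z=P_Cx$ yields \eqref{eq:rate}.
\end{proof}

\subsection{The Optimal Rate}

We can now state our main result.

\begin{theorem}[Optimal Rate]\label{thm:main}
Let $\HH$ be infinite-dimensional. Fix $m\ge2$, the set $J$, moduli $\delta_i\in(0,1]$ which are not all equal to one, and $\omega_1,\dots,\omega_m>0$. Let $\Gamma$ be given by \eqref{eq:Gamma}. Then
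\[
\lim_{\kappa,N\to\infty}\ \frac{\kappa^2}N\,\log\frac1{\EE_\kappa(\omega_1N,\dots,\omega_mN)}=\frac2\Gamma .
\]
No relation between $\kappa$ and $N$ is required in this limit.
\end{theorem}

\begin{proof}
Write $\EE:=\EE_\kappa(\omega_1N,\dots,\omega_mN)$ and note that $\Gamma>0$. Renumber the operators so that $\Gamma=\eta_1/\omega_1+\eta_2/\omega_2$, and put $\gamma_i:=\theta\sqrt{\eta_i}/(\omega_i\Gamma)$ for $i=1,2$. Then
\[
\gamma_1\sqrt{\eta_1}+\gamma_2\sqrt{\eta_2}=\theta,\qquad \omega_1\gamma_1^2+\omega_2\gamma_2^2=\theta^2/\Gamma .
\]
As $\kappa\to\infty$, we have $\kappa\theta\to2$ and $\gamma_i\to0$. For large $\kappa$ and all $N$, Proposition \ref{prop:lower} gives
\[
\log\frac1\EE\le\frac N2\sum_{i=1}^2\frac{\omega_i\gamma_i^2}{1-\gamma_i^2}=\frac{(2+o(1))N}{\Gamma\kappa^2}.
\]

For the converse, fix $\eps>0$ and take $W$, $n$ and $M$ from Theorem \ref{thm:conv}. The budgets allow $\lfloor N/n\rfloor$ applications of $W$. By \eqref{eq:rate},
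\[
\log\frac1\EE\ge\Big\lfloor\frac Nn\Big\rfloor\frac{2n}{(\Gamma+\eps)(\kappa+M)^2}.
\]
Since $n$ and $M$ depend on neither $\kappa$ nor $N$, the lower limit in question is at least $2/(\Gamma+\eps)$. It remains to let $\eps\to0$.
\end{proof}

In Theorem \ref{thm:main} the moduli are fixed. The next theorem gives up the exact constant and holds uniformly in the moduli and in $m$.

\begin{theorem}[Uniform Bounds]\label{thm:uniform}
There is an absolute constant $c_0>0$ with the following property. Let $\HH$ be infinite-dimensional and let $\kappa\ge9$. Then, for all $m\ge2$, $J$, $\delta_i\in(0,1]$ and $N_i\ge0$,
\[
e^{-18\Lambda}\le\EE_\kappa(N_1,\dots,N_m)\le2^{-\lfloor c_0\Lambda\rfloor},\qquad\text{where }\ \Lambda:=\min_i\frac{N_i}{\kappa+\eta_i\kappa^2}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound.} Write $\EE:=\EE_\kappa(N_1,\dots,N_m)$ and fix $i$. Proposition \ref{prop:chain} gives $\log(1/\EE)\le4N_i/(\kappa-5)\le9N_i/\kappa$. If $\eta_i\kappa\ge1$, we also apply Proposition \ref{prop:lower}, with $\gamma_i:=\theta/\sqrt{\eta_i}$ and with $\gamma_j:=0$ for some $j\ne i$. Since $\theta^2\le5/\kappa^2$, we have $\gamma_i^2\le5/9$, and so
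\[
\log\frac1\EE\le\frac{N_i\gamma_i^2}{2(1-\gamma_i^2)}\le\frac{6N_i}{\eta_i\kappa^2}.
\]
In all cases, $\log(1/\EE)\le9N_i/\max\{\kappa,\eta_i\kappa^2\}\le18N_i/(\kappa+\eta_i\kappa^2)$.

\emph{Step 2: improving the moduli.} For the upper bound it suffices to halve the distance to $C$ with $O(\kappa+\eta_i\kappa^2)$ evaluations of each $T_i$, and then to restart. All implied constants below are absolute. Put $\beta:=1/(18\kappa)$. We construct cutters $Q_i$ with $\Fix Q_i=C_i$ and
\begin{equation}\label{eq:Qi}
d(y,C_i)^2\le(1+\beta)\|y-Q_iy\|^2,\qquad y\in\HH,
\end{equation}
such that one value of $Q_i$ costs $O(1+\eta_i\kappa)$ values of $T_i$. A modulus of $1-\beta/3$ is enough for \eqref{eq:Qi}. If $i\notin J$ or $\delta_i\ge1/4$, then $(1-\delta_i)/\delta_i^2\le4\eta_i$, and Lemma \ref{lem:boost} provides $Q_i$.

Let $i\in J$ and $\delta_i<1/4$. Apply Lemma \ref{lem:halpern} to $T_i$ with $n:=\lceil2/\delta_i\rceil=O(\eta_i)$, and put $Vv:=x_n$. Let $z\in C_i$. Then $\|Vv-z\|\le\|v-z\|$, because $2T_i-\Id$ is nonexpansive. By the lemma and \eqref{eq:cutter}, $n\|g_n\|^2\le\ip{g_n}{v-z}$. Hence
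\[
d(Vv,C_i)\le\|g_n\|/\delta_i\le\tfrac12\,d(v,C_i).
\]
So $(\Id+V)/2$ is a cutter with fixed point set $C_i$ and modulus $1/4$. Lemma \ref{lem:boost} produces $Q_i$ from $O(\kappa)$ values of this cutter.

\emph{Step 3: one joint step.} Put $f(x):=\max_id(x,C_i)^2$. Given $y$, let $u_i:=y-Q_iy$ and $r_i:=y-P_{C_i}y$. Choose convex weights $\chi_i$ which maximize $\sum_i\chi_i\|u_i\|^2-\|\sum_i\chi_iu_i\|^2$, and put
\[
g:=\sum_i\chi_iu_i,\qquad \Phi:=\sum_i\chi_i\|u_i\|^2 .
\]
The optimality condition reads $\|u_i-g\|^2\le\Phi-\|g\|^2$ for all $i$. In particular, $\|u_i\|^2\le2\Phi$. By \eqref{eq:cutter} and \eqref{eq:Qi}, $\|r_i-u_i\|^2\le\|r_i\|^2-\|u_i\|^2\le2\beta\Phi$. We also have
\[
\|r_i-g\|^2=\|r_i\|^2-\|u_i\|^2+\|u_i-g\|^2-2\ip{r_i-u_i}g,
\]
and the last term is at most $2\|r_i-u_i\|^2+\frac12\|g\|^2$. Therefore
\begin{equation}\label{eq:descent}
f(y-g)\le(1+6\beta)\Phi-\tfrac12\|g\|^2 .
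\end{equation}
Moreover, \eqref{eq:cutter} gives $\ip{u_i}{y-x}\ge\|u_i\|^2-\|u_i\|\,d(x,C_i)$ for every $x$. Averaging over $i$, we get
\begin{equation}\label{eq:cuts}
\ip g{y-z}\ge\Phi\quad(z\in C),\qquad 2\ip g{y-x}\ge\Phi-f(x)\quad(x\in\HH).
\end{equation}

\emph{Step 4: acceleration.} Put $A_k:=k(k+1)/8$, $a_k:=A_{k+1}-A_k=(k+1)/4$ and $K:=\lfloor6\kappa\rfloor-1$. Starting from $v_0=x_0$, define for $0\le k<K$
\[
y_k:=\frac{A_kx_k+a_kv_k}{A_{k+1}},\qquad x_{k+1}:=y_k-g_k,\qquad v_{k+1}:=v_k-a_kg_k,
\]
where $g_k$ and $\Phi_k$ are computed at $y_k$ as in Step 3. Let $z:=P_Cx_0$ and $R_k:=\|v_k-z\|^2+A_kf(x_k)$. Since $a_k(v_k-y_k)=A_k(y_k-x_k)$, inequalities \eqref{eq:descent} and \eqref{eq:cuts} yield
\[
R_{k+1}\le R_k-(a_k-6\beta A_{k+1})\Phi_k-\big(\tfrac12A_{k+1}-a_k^2\big)\|g_k\|^2\le R_k .
\]
In the last step we used $3\beta(k+2)\le1$. Hence $A_Kf(x_K)\le d(x_0,C)^2$. As $K\ge6\kappa-2\ge2\sqrt8\,\kappa$, we obtain
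\[
d(x_K,C)\le\frac{\sqrt8\,\kappa}K\,d(x_0,C)\le\frac12\,d(x_0,C).
\]
Each $Q_i$ has been evaluated at most $6\kappa$ times, which completes the proof.
\end{proof}

\begin{remark}[Scope]\rm
\begin{enumerate}
\item[(a)] The upper bounds hold in every dimension. The proof of Proposition \ref{prop:lower} only needs $\dim\HH\ge2(N_1+N_2)+3$. The lower bounds are not asserted for a fixed dimension or for randomized methods.
\item[(b)] The constants $n$ and $M$ of Theorem \ref{thm:conv} are large and have not been optimized. The method of Theorem \ref{thm:uniform} uses the value of $\kappa$, whereas that of Theorem \ref{thm:conv} does not. We have not determined the exact rate for a fixed $\kappa$.
\end{enumerate}
\end{remark}

\section{An Application}\label{sec:app}

We now take $m=2$ and let the method distribute its evaluations between the two operators adaptively. Define $\EE^{\rm tot}_\kappa(N)$ as in \eqref{eq:E}, with the infimum over all methods which make at most $N$ evaluations in total.

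\begin{corollary}[Two Operators]\label{cor:two}
Let $\HH$ be infinite-dimensional, let $m=2$, and fix $J$ and moduli $\delta_1,\delta_2\in(0,1]$, not both equal to one. Then
\[
\lim_{\kappa,N\to\infty}\ \frac{\kappa^2}N\,\log\frac1{\EE^{\rm tot}_\kappa(N)}=\frac2{(\sqrt{\eta_1}+\sqrt{\eta_2})^2}.
\]
\end{corollary}

\begin{proof}
For large $\kappa$, apply Proposition \ref{prop:lower} with $\gamma_1=\gamma_2=\theta/(\sqrt{\eta_1}+\sqrt{\eta_2})$. It gives $\EE^{\rm tot}_\kappa(N)\ge(1-\gamma_1^2)^{N/2}$, which bounds the upper limit. For the lower limit, apply Theorem \ref{thm:main} with $\omega_1+\omega_2=1$. The infimum of $\Gamma$ over such weights is $(\sqrt{\eta_1}+\sqrt{\eta_2})^2$.
\end{proof}

Suppose that both operators have modulus $\delta<1$. As $\kappa\to\infty$, the optimal factor per pair of evaluations is
\begin{equation}\label{eq:pair}
1-\frac{\delta^2+o(1)}{(1-\delta^2)\kappa^2}\quad\text{for cutters},\qquad
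1-\frac{\delta+o(1)}{(1-\delta)\kappa^2}\quad\text{for FNE operators}.
\end{equation}
In particular, no deterministic rule for choosing the parameters in \eqref{int:xk}, constant or adaptive, removes the factor $\kappa^2$ on these classes. We finally show that, with constant parameters, method \eqref{int:xk} cannot turn $\delta^2$ into $\delta$ either.

\begin{proposition}[Products of Two Relaxed Operators]\label{prop:product}
Let $\delta\in(0,1)$, $\kappa>\sqrt2$ and $\lambda,\mu,\alpha>0$. There are linear FNE operators $T$ and $U$ on $\R^4$ of modulus $\delta$, whose fixed point sets form a $\kappa$-linearly regular pair with intersection $\{0\}$, and a point $x^0\ne0$, such that method \eqref{int:xk} satisfies $\|x^k\|=\varrho^k\|x^0\|$ with
\[
\varrho\ge1-\frac{16\,\delta^2}{(1-\delta^2)\kappa^2}.
\]
\end{proposition}

\begin{proof}
Put $\sigma:=1/\lambda+1/\mu$. If $\alpha>\sigma$, then $\alpha\max\{\lambda,\mu\}>2$. In this case take $0$ for the operator with the larger relaxation parameter and $\Id$ for the other one, so that $\varrho>1$.

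Let $\alpha\le\sigma$ and identify $\R^4$ with $\mathbb C^2$. Put $L:=\sqrt{\delta^{-2}-1}$ and $\tau:=1/(1+\mathrm iL)$, so that $\operatorname{Re}\tau=|\tau|^2=\delta^2$. Let $P_1$ and $P_2$ be the orthogonal projections onto the complex lines spanned by $(1,0)$ and $(\cos\Theta,\sin\Theta)$. Then $T:=\Id-\tau P_1$ and $U:=\Id-\tau P_2$ are FNE and have modulus $\delta$. Their fixed point sets satisfy the assumption of Lemma \ref{lem:angle} with $z=0$.

The complex matrix $\Id-U_\mu T_\lambda$ has trace $(\lambda+\mu)\tau-\lambda\mu\tau^2\cos^2\Theta$ and determinant $\lambda\mu\tau^2\sin^2\Theta$. Its eigenvalues, ordered so that $|\xi_1|\le|\xi_2|$, therefore satisfy
\[
\frac1{\xi_1}+\frac1{\xi_2}=\frac{\sigma(1+\mathrm iL)-\cos^2\Theta}{\sin^2\Theta}.
\]
Starting at an eigenvector for $\xi_j$ gives $\varrho=|1-\alpha\xi_j|$. If $\operatorname{Re}\xi_j\le0$ for some $j$, then this choice gives $\varrho\ge1$. Otherwise $\operatorname{Re}(1/\xi_1)\le\sigma/\sin^2\Theta$ and $|1/\xi_1|\ge\sigma L/(2\sin^2\Theta)$. Since $\sin\Theta\le2/\kappa$, we get
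\[
\alpha\operatorname{Re}\xi_1=\alpha|\xi_1|^2\operatorname{Re}\frac1{\xi_1}\le\frac{4\alpha\sin^2\Theta}{\sigma L^2}\le\frac{16}{L^2\kappa^2},
\]
and the assertion follows from $|1-\alpha\xi_1|\ge1-\alpha\operatorname{Re}\xi_1$.
\end{proof}

\begin{remark}[Relaxations Beyond Two]\rm
Proposition \ref{prop:product} puts no restriction on $\lambda\mu$, and the parameters may depend on $\delta$ and $\kappa$. Compare it with \eqref{eq:pair} for small $\delta$ and large $\kappa$. On FNE operators, every constant-parameter version of \eqref{int:xk} needs, in the worst case, at least of the order of $1/\delta$ times as many evaluations as the method of Theorem \ref{thm:conv}.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BB96} H.~H. Bauschke, J.~M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Rev.} 38 (1996), 367--426.

\bibitem{BC17} H.~H. Bauschke, P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

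\bibitem{BNP15} H.~H. Bauschke, D. Noll, H.~M. Phan, Linear and strong convergence of algorithms involving averaged nonexpansive operators, \emph{J. Math. Anal. Appl.} 421 (2015), 1--20.

\bibitem{Ceg12} A. Cegielski, \emph{Iterative Methods for Fixed Point Problems in Hilbert Spaces}, Lecture Notes in Math. 2057, Springer, 2012.

\bibitem{CRZ18} A. Cegielski, S. Reich, R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications, \emph{SIAM J. Optim.} 28 (2018), 1508--1532.

\bibitem{CRZ25} A. Cegielski, S. Reich, R. Zalas, Regularity of the product of two relaxed cutters with relaxation parameters beyond two, arXiv:2502.06642 (2025).

\bibitem{DGN14} O. Devolder, F. Glineur, Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, \emph{Math. Program.} 146 (2014), 37--75.

\bibitem{Dia20} J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, \emph{Proc. COLT}, 2020.

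\bibitem{FG17} M. F\"alt, P. Giselsson, Optimal convergence rates for generalized alternating projections, arXiv:1703.10547 (2017).

\bibitem{KRZ17} V.~I. Kolobov, S. Reich, R. Zalas, Weak, strong, and linear convergence of a double-layer fixed point algorithm, \emph{SIAM J. Optim.} 27 (2017), 1431--1458.

\bibitem{Lan16} G. Lan, Gradient sliding for composite optimization, \emph{Math. Program.} 159 (2016), 201--235.

\bibitem{Lie21} F. Lieder, On the convergence rate of the Halpern-iteration, \emph{Optim. Lett.} 15 (2021), 405--418.

\bibitem{NY83} A.~S. Nemirovsky, D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes04} Yu. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Nes09} Yu. Nesterov, Primal-dual subgradient methods for convex problems, \emph{Math. Program.} 120 (2009), 221--259.

\bibitem{Pan15} C.~H.~J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247 (2015).

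\bibitem{PR22} J. Park, E.~K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{Proc. ICML}, 2022.

\bibitem{Pol69} B.~T. Polyak, Minimization of unsmooth functionals, \emph{USSR Comput. Math. Math. Phys.} 9 (1969), 14--29.

\bibitem{YO04} I. Yamada, N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, \emph{Numer. Funct. Anal. Optim.} 25 (2004), 619--655.

\end{thebibliography}

\end{document}
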